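# The Exact Worst-Case Violation Frequency of Stochastic MPC with Nonexpansive Backup Plans under Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic model predictive control (MPC) schemes that either re-plan from the measured state or continue their last plan as a backup, where each plan has a predicted violation probability of at most $\epsilon$ at every future step. For additive Gaussian disturbances with nonsingular covariance and state-feedback plans that are nonexpansive in the disturbance norm, we determine the worst-case expected frequency of closed-loop violations exactly. With $c=\Phi^{-1}(1-\epsilon)$, it equals $c\,e^{(1-c^2)/2}$ if $c>1$, and $1$ otherwise. This covers nonlinear dynamics of any dimension, arbitrary constraint sets and every causal re-planning rule. The proof shows that a scalar linear system with a half-line constraint is the worst case, which also gives the exact worst-case violation probability at each time step. For plans that are only incrementally stable, we obtain a frequency bound of order $\epsilon\ln(1/\epsilon)$ whose constant depends on the overshoot alone.

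## I. Introduction

Stochastic MPC imposes chance constraints on predictions, while the user needs them to hold in closed loop. Under unbounded disturbances the two differ, because the MPC problem can become infeasible at the measured state. A common remedy is to continue from the previous prediction in that case [1], [2]. Whether a prediction is kept then depends on the disturbances it has met, so its predicted risk no longer describes the closed loop.

Hewing and Zeilinger [1] proved that nothing is lost if the system is linear, the feedback gain is fixed, the disturbance is central convex unimodal, and the constraints are tightened by a fixed symmetric convex set. For the less conservative tightening of [2], they observed a satisfaction rate of 76.62% where 80% was predicted. Köhler and Zeilinger [3] gave a further counterexample and explained why conditioning on the last re-planning time does not yield a proof.

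Later guarantees were obtained by changing the controller. *Interpolation* of the initial state [3] retains the symmetry and unimodality assumptions; a variant that also interpolates the variance is proposed in [4]. *Indirect feedback* removes the measured state from the constraints, for linear [5], [6] and contracting nonlinear systems [7]. *Reconditioning* replaces the prescribed risk by the conditional risk of the previous plan [8], [9]. Schemes that combine a backup with optimized feedback have remained without a closed-loop guarantee, as noted in [9].

This paper determines what the predicted chance constraints alone guarantee for such schemes. We assume additive Gaussian disturbances with nonsingular covariance and state-feedback plans. Linearity, convexity and symmetry are not required.

- For plans with a given Lipschitz constant in the disturbance norm, a scalar linear system is the worst case among all systems, constraint sets and re-planning rules (Theorem 3, Corollary 1).
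- If this constant is at most one, the worst-case expected violation frequency is the explicit function in the abstract (Theorem 4). It is below one exactly when the predicted risk is below $1-\Phi(1)\approx15.87\%$.
- For incrementally stable plans, the frequency is $O(\epsilon\ln(1/\epsilon))$, with a constant depending only on the overshoot (Theorem 5).

Time-averaged constraints of this kind are also used in [10], [11]. Corollary 2 treats constraints at each time step, for which no bound below one holds uniformly over nonexpansive plans with constant predicted risk.

Gaussian isoperimetry takes the role that unimodality has in [1]. The one-step comparison is a form of Borell's noise stability theorem [12], and the use of Lipschitz bounds on $\Phi^{-1}$ of a probability follows [13]. Alternating a noise step with a truncation step resembles majorization arguments in remote estimation [14]. That a square-root boundary at one standard deviation is critical for expected stopping times is classical [15], [16]. To our knowledge, the comparison under re-planning and the resulting frequency bounds are new.

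Section II states the system and the Gaussian inequalities we use, and Section III defines the controllers. Section IV contains the results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

Closed-loop quantities are written $x(k)$ and predictions $x_i$. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$. Throughout, $Z$ is a standard normal scalar, $\xi$ a standard normal vector and $B$ a standard Brownian motion. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a random variable $\psi$, the nondecreasing function $\psi^*$ is defined by requiring that $\psi^*(Z)$ has the law of $\psi$. All sets and maps are measurable.

### B. Considered System

We consider

$$x(k+1)=f(x(k),u(k))+w(k), \tag{1}$$

with known $x(0)$ and i.i.d. $w(k)\sim\mathcal N(0,I)$. Any covariance $W\succ0$ reduces to this case by a change of coordinates, so that $\|\cdot\|$ corresponds to the *disturbance norm* $\|\cdot\|_{W^{-1}}$. The information $\mathcal F_k$ at time $k$ contains the past disturbances and is independent of $w(k),w(k+1),\dots$

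For an arbitrary constraint set $\mathcal C$, the violation probability and the expected violation frequency are

$$P_k=\Pr\big((x(k),u(k))\notin\mathcal C\big),\qquad \bar P_T=\frac1T\sum_{k=1}^TP_k .$$

If there are several chance constraints, the results apply to each one separately.

### C. Gaussian Inequalities

**Theorem 1** (Isoperimetry [17], [18]). *If $\Pr(\xi\in\mathcal A)\ge\Phi(y)$ and $s\ge0$, then $\Pr(\operatorname{dist}(\xi,\mathcal A)\le s)\ge\Phi(y+s)$.*

**Definition 1** (Regularity). A function $\psi:\mathbb R^m\to[0,1]$ is *$\lambda$-regular* if $\psi(y')\le\Phi\big(\Phi^{-1}(\psi(y))+\lambda\|y-y'\|\big)$ for all $y,y'$.

**Lemma 1.** *Let $\psi$ be $\lambda$-regular with $\mathbb E\psi(\xi)=\bar\Phi(q)$, $q\in\mathbb R$, and let $\psi^*$ correspond to $\psi(\xi)$. For every bounded nondecreasing $h$,*

$$\mathbb E\big(h(Z)\psi^*(Z)\big)\le\mathbb E\Big(h(Z)\,\Phi\big(\lambda Z-\sqrt{1+\lambda^2}\,q\big)\Big).$$

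*Proof.* See Appendix.

Regular functions arise from the following shift inequality, a form of adaptive composition in Gaussian differential privacy [19].

**Lemma 2.** *Let $w=(w_1,\dots,w_n)$ be standard normal. Let $d_j$ be a function of $w_1,\dots,w_{j-1}$, with $\sum_j\|d_j\|^2\le s^2$ for a constant $s\ge 0$. For every set $\mathcal E$,*

$$\Pr(w\in\mathcal E)\le\Phi\big(\Phi^{-1}(\Pr(w+d\in\mathcal E))+s\big).$$

*In particular, $y\mapsto\Pr(y+\xi\in\mathcal V)$ is $1$-regular for every set $\mathcal V$.*

*Proof.* See Appendix.

**Theorem 2** (Hypercontractivity [20]). *Let $Z,Z'$ be jointly normal and standard, with correlation $\rho$. If $p>1$ and $r\ge1+\rho^2(p-1)$, then $\|\mathbb E(g(Z)\mid Z')\|_p\le\|g(Z)\|_r$.*

## III. Stochastic MPC with Backup Plans

### A. Definitions

Fix risk levels $\epsilon_i=\bar\Phi(c_i)\in(0,1/2]$ for $i\ge1$.

**Definition 2** (Admissible Plan). A *plan* at time $k$ is a sequence of feedback laws $\pi_0,\pi_1,\dots$, with predictions

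$$x_0=x(k),\qquad x_{i+1}=F_i(x_i)+w_i,\qquad F_i(x)=f(x,\pi_i(x)). \tag{2}$$

Let $\mathcal V_i=\{x\mid(x,\pi_i(x))\notin\mathcal C\}$. The plan is *admissible* if $\Pr(x_i\in\mathcal V_i\mid\mathcal F_k)\le\epsilon_i$ for all $i\ge1$.

Beyond the prediction horizon, admissibility is usually provided by terminal ingredients.

**Definition 3** (Two-Mode Controller). At each time $k$, a *two-mode controller* uses $\mathcal F_k$ to select one of the following.

- Mode 1: adopt an admissible plan and apply $\pi_0(x(k))$.
- Mode 2: keep the current plan, adopted $a$ steps earlier, and apply $\pi_a(x(k))$.

Mode 1 is used at $k=0$. At later times, its input must not cause a violation at time $k$ that Mode 2 would have avoided.

The last requirement is automatic for state constraints. It also holds whenever the MPC problem enforces $(x_0,u_0)\in\mathcal C$. The cost function and the rule for selecting the mode are arbitrary.

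*Remark 1.* The schemes in [1], [2] re-optimize in Mode 2, but from the previous prediction and without new measurements. Their Mode 2 feedback laws are therefore determined at the last Mode 1 step and form a plan in the sense of Definition 2.

### B. Stability of Plans

We use one of two conditions, each imposed on all adopted plans.

**Assumption 1** (Lipschitz Plans). There is $\alpha>0$ such that $\|F_i(x)-F_i(x')\|\le\alpha\|x-x'\|$ for all $x,x'$ and $i\ge1$. The plans are called *nonexpansive* if $\alpha\le1$.

**Assumption 2** (Incremental Stability). There is an overshoot $\mu\ge1$ with the following property. Any two solutions of (2) that start at a step $j\ge1$ from arbitrary states and receive the same disturbances satisfy $\|x_i-x_i'\|\le\mu\|x_j-x_j'\|$ for all $i\ge j$.

For linear error dynamics with matrix $A_K$, Assumption 1 reads $A_KWA_K^{\mathsf T}\preceq\alpha^2W$ in the original coordinates. Assumption 2 holds for every stable $A_K$, and for nonlinear plans that are nonexpansive in any fixed norm. If the feedback is optimized online, these conditions must be enforced in the optimization.

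### C. Scalar Benchmark

Let $\sigma_a^2=\sum_{j=0}^{a-1}\alpha^{2j}$. The *benchmark* is the scalar system $x(k+1)=x(k)+u(k)+w(k)$ with constraint $x\le0$ and plans

$$\pi_i(x)=z_{i+1}+\alpha(x-z_i)-x,\qquad z_0=x(k),\quad z_i=-c_i\sigma_i\ \ (i\ge1).$$

These are the plans of a tube MPC with gain $\alpha-1$ that minimizes the nominal cost $\sum_i z_i^2$ under exactly tightened constraints. They are admissible and satisfy Assumption 1.

The normalized errors $Z_a=(x_a-z_a)/\sigma_a$ form a Markov chain of standard normal variables with nonnegative correlations, and

$$\Pr(Z_{a+1}>q\mid Z_a=y)=\Phi(\alpha\sigma_ay-\sigma_{a+1}q),\qquad\sigma_{a+1}^2=1+\alpha^2\sigma_a^2. \tag{3}$$

The constraint is violated at step $a$ exactly if $Z_a>c_a$. A *threshold time* is a stopping time $\bar\tau=\min\{a\ge1\mid Z_a\le\beta_a\}$ with constants $\beta_a\in[-\infty,\infty]$.

## IV. Closed-Loop Chance Constraint Satisfaction

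Consider a time $k$ at which Mode 1 is used. We condition on $\mathcal F_k$ and drive (2) by the actual disturbances $w_i=w(k+i)$. Then $x(k+a)=x_a$ up to and including the next Mode 1 step. A *lifetime* is a bounded stopping time $\tau\ge1$ of $(\mathcal F_{k+a})_a$.

Given $T>k$, the number of steps until the next Mode 1 step or until $T$, whichever comes first, is a lifetime. These lifetimes partition $\{1,\dots,T\}$. By Definition 3, a violation at $k+a$ with $1\le a\le\tau$ implies $x_a\in\mathcal V_a$. Summing over the adopted plans shows that $\bar P_T\le\gamma$ holds whenever

$$\sum_{a\ge1}\Pr(\tau\ge a,\ x_a\in\mathcal V_a)\le\gamma\,\mathbb E\tau\quad\text{for every adopted plan and lifetime.} \tag{4}$$

### A. Comparison with the Benchmark

The benchmark can reproduce the law of any lifetime while having at least as many expected violations at each step.

**Theorem 3** (Comparison). *Let Assumption 1 hold. For every adopted plan and lifetime $\tau$ there is a threshold time $\bar\tau$ with the same law such that*

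$$\Pr(\tau\ge a,\ x_a\in\mathcal V)\le\Pr(\bar\tau\ge a,\ Z_a>q) \tag{5}$$

*for all $a\ge1$, all $q\in[-\infty,\infty]$ and all sets $\mathcal V$ with $\Pr(x_a\in\mathcal V)\le\bar\Phi(q)$.*

*Proof.* Since $Z_a$ has no atoms, we can choose $\beta_1,\beta_2,\dots$ successively such that $\Pr(\bar\tau>a)=\Pr(\tau>a)$ for all $a$. Given $Z_a=y$, the vector $(Z_1,\dots,Z_a)$ is distributed as a fixed Gaussian vector plus $y$ times a nonnegative vector. Hence

$$h_a(y)=\Pr(\bar\tau>a\mid Z_a=y)\quad\text{is nondecreasing.} \tag{6}$$

For $a=1$, (5) holds because $\tau,\bar\tau\ge1$. Suppose it holds for some $a$. For $\mathcal V$ and $q$ as in the statement,

$$\begin{aligned}\Pr(\tau>a,\ x_a\in\mathcal V)&\le\min\{\Pr(\bar\tau\ge a,\,Z_a>\beta_a),\ \Pr(\bar\tau\ge a,\,Z_a>q)\}\\&=\Pr(\bar\tau>a,\ Z_a>q),\end{aligned} \tag{7}$$

where the first entry of the minimum equals $\Pr(\tau>a)$.

For step $a+1$, it suffices to consider $\Pr(x_{a+1}\in\mathcal V)=\bar\Phi(q)$ with $q$ finite, since probabilities $0$ and $1$ are trivial. The variable $\psi=\Pr(x_{a+1}\in\mathcal V\mid\mathcal F_{k+a})$ is a function of $x_a$. Applying (7) to its level sets gives

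$$\begin{aligned}\Pr(\tau>a,\ x_{a+1}\in\mathcal V)&=\int_0^1\Pr(\tau>a,\ \psi>t)\,dt\\&\le\int_0^1\Pr(\bar\tau>a,\ \psi^*(Z_a)>t)\,dt=\mathbb E\big(h_a(Z_a)\psi^*(Z_a)\big).\end{aligned}$$

By Assumption 1, changing the disturbances by $\Delta_0,\dots,\Delta_{a-1}$ changes $x_a$ by at most $\sum_j\alpha^{a-1-j}\|\Delta_j\|\le\sigma_a\|\Delta\|$. By Lemma 2, $\psi$ is therefore an $\alpha\sigma_a$-regular function of $(w_0,\dots,w_{a-1})$. Lemma 1, (6) and (3) yield

$$\mathbb E\big(h_a(Z_a)\psi^*(Z_a)\big)\le\mathbb E\big(h_a(Z_a)\Pr(Z_{a+1}>q\mid Z_a)\big)=\Pr(\bar\tau>a,\ Z_{a+1}>q),$$

which is (5) for $a+1$. ∎

**Corollary 1.** *Fix $\alpha$, the levels $\epsilon_i$ and weights $\omega_1,\dots,\omega_T\ge0$. Consider the supremum of $\sum_k\omega_kP_k$ over all systems (1), constraint sets and two-mode controllers satisfying Assumption 1. It equals the supremum over the mode selection rules of the benchmark.*

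*Proof.* Let $S_j$ be the supremum of $\sum_{k>j}\omega_kP_k$ for the benchmark started in Mode 1 at time $j$, with $S_T=0$. After a Mode 1 step, the future of the benchmark does not depend on its past. Every threshold time $\bar\tau\le T-j$ thus satisfies

$$\sum_a\omega_{j+a}\Pr(\bar\tau\ge a,\ Z_a>c_a)+\mathbb ES_{j+\bar\tau}\le S_j .$$

By Theorem 3 and backward induction on $j$, any controller in Mode 1 at time $j$ has conditional expected weighted violations of at most $S_j$ after time $j$. Take $j=0$. The reverse inequality holds because the benchmark belongs to the class. ∎

### B. Exact Bound on the Violation Frequency

For $\epsilon=\bar\Phi(c)$, define

$$\Gamma(\epsilon)=\begin{cases}c\,e^{(1-c^2)/2},&c>1,\\1,&c\le1.\end{cases}$$

**Theorem 4** (Worst-Case Frequency). *Let $\epsilon_i=\epsilon=\bar\Phi(c)$ for all $i$.*

1. *For every system (1), constraint set and two-mode controller with nonexpansive plans, $\bar P_T\le\Gamma(\epsilon)$ for all $T\ge1$.*
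2. *For the benchmark with $\alpha=1$ that selects Mode 1 exactly when $Z_a\le\min\{c,1\}$, we have $\bar P_T\to\Gamma(\epsilon)$ as $T\to\infty$.*

*Proof.* Part 2 is proved in the Appendix. For part 1, we may take $\alpha=1$ and $c>1$. By (4) and Theorem 3, it suffices to show that

$$\sum_a\Pr(\bar\tau\ge a,\ Z_a>c)\le\Gamma(\epsilon)\,\mathbb E\bar\tau \tag{8}$$

for every bounded threshold time. We realize the chain as $Z_t=B_t/\sqrt t$ at integer times.

*Passage to continuous time.* Let $a\ge2$ and $t\in(a-1,a)$. By (3), the nondecreasing function $y\mapsto\Pr(Z_a>c\mid Z_{a-1}=y)$ is $\sqrt{a-1}$-regular. It is then also $\lambda$-regular for the larger value $\lambda=\sqrt{(a-1)/(t-a+1)}$. For this value,

$$\Phi\big(\lambda y-\sqrt{1+\lambda^2}\,c\big)=\Pr(Z_t>c\mid Z_{a-1}=y).$$

Lemma 1 with $h=h_{a-1}$ gives $\Pr(\bar\tau\ge a,Z_a>c)\le\Pr(\bar\tau\ge a,Z_t>c)$. For $a=1$, both sides equal $\epsilon$. Integrating over $t$ and summing over $a$, we get

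$$\sum_a\Pr(\bar\tau\ge a,\ Z_a>c)\le\mathbb E\int_0^{\bar\tau}\mathbf 1(Z_t>c)\,dt. \tag{9}$$

*A storage function.* Let $\mathcal L\theta=\theta+\frac12(\theta''-y\theta')$. Suppose $\theta$ is $C^1$ and piecewise $C^2$, with $\theta,\theta',\theta''$ of polynomial growth. Applying Itô's formula to $t\,\theta(B_t/\sqrt t)$ from time $t_0$ and letting $t_0\downarrow0$ gives

$$\mathbb E\big(\tau\,\theta(Z_\tau)\big)=\mathbb E\int_0^\tau\mathcal L\theta(Z_t)\,dt \tag{10}$$

for bounded stopping times $\tau\ge1$.

Set $H(y)=y^2-1$ and $m(y)=y\varphi(y)$. Direct differentiation shows

$$m'=-H\varphi,\qquad\mathcal LH=0,\qquad\mathcal L(Hg)=\frac{(H^2\varphi g')'}{2H\varphi}.$$

For $b>1$, let $\gamma_b=m(b)/m(1)$, so that $\gamma_c=\Gamma(\epsilon)$. Define $g_b$ on $(-1,\infty)$ by $g_b(1)=0$ and

$$g_b'(y)=\frac{2}{H(y)^2\varphi(y)}\begin{cases}\gamma_b\,(m(1)-m(y)),&y\le b,\\(1-\gamma_b)\,m(y),&y>b.\end{cases}$$

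The two branches agree at $b$. Since $m$ has its maximum at $1$, the singularity at $y=1$ is removable and $g_b'\ge0$. Moreover,

$$\mathcal L(Hg_b)=\gamma_b-\mathbf 1(y>b)\quad(y\ne b),\qquad g_b=g_b(\infty)-\frac{1-\gamma_b}{H}\quad(y\ge b). \tag{11}$$

Let $\theta=Hg_c$ on $[1,\infty)$ and $\theta=0$ elsewhere. This function is nonnegative, and it is $C^1$ because both factors vanish at $1$. By (11), it is quadratic for large $y$ and satisfies $\mathcal L\theta\le\gamma_c-\mathbf 1(y>c)$ almost everywhere. Now (10) gives

$$0\le\gamma_c\,\mathbb E\bar\tau-\mathbb E\int_0^{\bar\tau}\mathbf 1(Z_t>c)\,dt,$$

and (8) follows from (9). ∎

As $\epsilon\to0$, we have $\Gamma(\epsilon)\sim2\sqrt{2\pi e}\,\epsilon\ln(1/\epsilon)$. If $P_k$ converges, its steady-state value is also at most $\Gamma(\epsilon)$.

*Remark 2.* For fixed $T$, the value $\bar P_T$ under the rule in part 2 is continuous in $\alpha$, since ties have probability zero. Hence $\Gamma$ is also the smallest bound that is valid for all $T$ and all $\alpha<1$.

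*Remark 3.* For $c\le1$, the rule in part 2 is that of [1]: re-plan whenever the measured state is feasible. For $c>1$, it arises from that rule when a second constraint is present. Take two copies of the benchmark, with risk levels $\bar\Phi(c)$ and $\bar\Phi(1)$, and re-plan whenever both states are feasible. As the correlation of their disturbances tends to one, $\bar P_T$ for the first constraint tends to its value in part 2, for each fixed $T$.

### C. Incrementally Stable Plans

The order $\epsilon\ln(1/\epsilon)$ persists when the plans can transiently amplify errors.

**Theorem 5.** *Let Assumption 2 hold and let $\epsilon_i=\epsilon$ for all $i$. For every system (1), constraint set, two-mode controller and $T\ge1$,*

$$\bar P_T\le50\,\mu^4\ln(9\mu^4)\;\epsilon\ln(e/\epsilon).$$

*Proof.* See Appendix.

By Theorem 4, the order in $\epsilon$ is optimal. We do not claim this for the dependence on $\mu$ or for the numerical constant.

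### D. Constraints at Each Time Step

The comparison also covers constraints of the form $P_k\le\delta$, as used in [1].

**Corollary 2.** *The supremum of $P_k$ over all systems (1), constraint sets and two-mode controllers satisfying Assumption 1 equals*

$$\Psi_k=\Pr\big(B_{\sigma_a^2}>c_a\sigma_a\ \text{ for some }1\le a\le k\big).$$

*If $\epsilon_i=\epsilon=\bar\Phi(c)$ for all $i$, then*

$$\Psi_k\le2\epsilon+c\,\varphi(c)\ln\sigma_k. \tag{12}$$

*Proof.* By Corollary 1, it suffices to consider the benchmark. If its last Mode 1 step before time $k$ is at $k-a$, then

$$x(k)=Y_a:=\sum_{j=0}^{a-1}\alpha^jw(k-1-j)-c_a\sigma_a .$$

Hence $P_k\le\Pr(\max_{a\le k}Y_a>0)=\Psi_k$. For $i<a$, the difference $Y_i-Y_a$ is known at time $k-i$. Re-planning exactly when this difference is positive gives $x(k)=\max_aY_a$, and thus equality. The bound (12) is proved in the Appendix. ∎

The quantity $\Psi_k$ is the error probability of a repeated significance test [21]. For $\alpha<1$, (12) is uniform in time because $\sigma_k^2\le1/(1-\alpha^2)$. For $\alpha=1$ and constant risk, the law of the iterated logarithm gives $\Psi_k\to1$. The time average in Theorem 4 therefore cannot be removed.

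## V. Examples

### A. Obstacles and Hard Input Constraints

Consider $x(k+1)=x(k)+u(k)+w(k)$ in $\mathbb R^n$ with arbitrary obstacles and a hard constraint $u\in\mathcal U$, where $\mathcal U$ is closed and convex. Let

$$\pi_i(x)=\Pi_{\mathcal U}(v_i-\ell_ix),$$

where $\Pi_{\mathcal U}$ is the Euclidean projection, and both $v_i$ and $\ell_i\in(0,2]$ are optimized online. Projections are firmly nonexpansive, so increments satisfy $\|\Delta\pi_i\|^2\le-\ell_i\langle\Delta\pi_i,\Delta x\rangle$. It follows that

$$\|\Delta F_i\|^2\le\|\Delta x\|^2+(1-2/\ell_i)\|\Delta\pi_i\|^2\le\|\Delta x\|^2,$$

and Theorem 4 applies. Plans with predicted collision probability at most $\bar\Phi(3.04)$ give an expected collision frequency below 5%, for any dimension, obstacle shapes and re-planning rule.

### B. Size of the Loss

The table evaluates the bounds, rounded up.

| Predicted risk $\epsilon$ | $0.2$ | $0.05$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
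|---|---|---|---|---|---|
| Worst-case frequency $\Gamma(\epsilon)$, $\alpha\le1$ | 1 | 0.702 | 0.257 | 0.044 | 0.0061 |
| Bound (12) for all $k$, $\alpha=0.9$ | 0.596 | 0.241 | 0.072 | 0.011 | 0.0015 |

The benchmark approaches the first row when its error dynamics are slow. For faster error dynamics, Corollary 2 gives the better bound.

### C. Failure Without the Assumptions

*Unstable plans.* Let the benchmark have $\alpha>1$ and constant risk, and re-plan whenever $x(k)\le0$. The series $\sum_j\alpha^{-j}w_j$ converges almost surely, so a large $w_0$ gives $Z_a>c$ for all $a$ with positive probability. Each plan is an independent trial of this event. Hence $\bar P_T\to1$ for every $\epsilon$.

*Heavy tails.* Let $\alpha=1$ and let $w$ be standard Cauchy, which satisfies the unimodality assumption of [1]. The nominal states $z_a=-\nu a$, where $\Pr(w>\nu)=\epsilon$, give predicted risk exactly $\epsilon$. Re-plan whenever $x(k)\le0$.

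A plan is kept for more than $a$ steps if $w_0>(\nu+3)a$ and the next $a-1$ disturbances have partial sums of at least $-3a$. By Lévy's inequality, the second event has probability at least $1-2\Pr(w>3)>1/2$. The first has probability of order $1/a$, so the expected time between Mode 1 steps is infinite. Every Mode 2 step is a violation, and the elementary renewal theorem gives $\bar P_T\to1$ for every $\epsilon$. Unimodality thus cannot replace the Gaussian assumption.

## VI. Conclusions

For stochastic MPC with Lipschitz backup plans and nonsingular additive Gaussian disturbances, we showed that a scalar linear system has the largest closed-loop risk. For nonexpansive plans this gave the exact worst-case violation frequency, so a closed-loop specification can be met by adjusting the predicted risk level alone. For incrementally stable plans, the loss remains logarithmic in $1/\epsilon$.

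These are worst-case statements, and additional structure such as the symmetric tightening of [1] can remove the loss. Singular disturbance covariances, soft constraints and interpolated initial states are not covered.

## Appendix

*Proof of Lemma 1.* Since $0<\mathbb E\psi(\xi)<1$, regularity implies that $g=\Phi^{-1}\circ\psi$ is finite and $\lambda$-Lipschitz. Let $g^*(y)=\inf\{t\mid\Pr(g(\xi)\le t)\ge\Phi(y)\}$, so that $\psi^*=\Phi\circ g^*$. The set $\{g\le g^*(y)\}$ has probability at least $\Phi(y)$, and $g\le g^*(y)+\lambda s$ on its $s$-neighborhood. Theorem 1 gives $g^*(y+s)\le g^*(y)+\lambda s$. Hence $g^*(y)-\lambda y$ is continuous and nonincreasing.

The function $D(y)=\psi^*(y)-\Phi(\lambda y-\sqrt{1+\lambda^2}\,q)$ satisfies $\mathbb ED(Z)=0$. There is thus a point $y_0$ with $D\ge0$ to its left and $D\le0$ to its right, and

$$\mathbb E\big(h(Z)D(Z)\big)=\mathbb E\big((h(Z)-h(y_0))D(Z)\big)\le0. \qquad∎$$

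*Proof of Lemma 2.* Assume $s>0$. Append an independent standard normal scalar $w_{n+1}$ and set $d_{n+1}=(s^2-\sum_{j\le n}\|d_j\|^2)^{1/2}$. Let $M=-\sum_{j\le n+1}d_j^{\mathsf T}w_j$. Successive conditioning gives $\mathbb Ee^{tM-t^2s^2/2}=1$ for all $t$, so $M\sim\mathcal N(0,s^2)$. Successive changes of variables give

$$\Pr(w\in\mathcal E)=\mathbb E\big(\mathbf 1(w+d\in\mathcal E)\,e^{M-s^2/2}\big).$$

Among events of probability $\Phi(y)$, the right-hand side is largest for $\{M>-sy\}$, where it equals $\Phi(y+s)$. ∎

*Proof of Theorem 4, part 2.* Let $\zeta_a=B_a-B_{a-1}$ and $\tau=\min\{a\ge1\mid B_a\le\sqrt a\}$.

We first show that $\mathbb E\tau=\infty$. Otherwise, Wald's identities give $\mathbb E(B_\tau^2-\tau\mid B_1)=B_1^2-1$. On $\{B_1>1\}$ we have $\sqrt{\tau-1}+\zeta_\tau\le B_\tau\le\sqrt\tau$, and hence

$$B_\tau^2-\tau\le\sum_{a\ge2}\min\{\sqrt{a-1}+\zeta_a,\,0\}^2 .$$

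The right-hand side is integrable and independent of $B_1$, which is a contradiction for large $B_1$.

Lowering the threshold only increases $\tau$. For every $c$, the elementary renewal theorem therefore shows that the number $N_T$ of Mode 1 steps up to time $T$ satisfies $\mathbb EN_T=o(T)$. If $c\le1$, every Mode 2 step is a violation, and the claim follows.

Now let $1<c<b$ and $\eta>0$. Set $\theta=H\cdot(g_b-g_b(\infty))$ on $[0,\infty)$, and continue it in a $C^2$ manner so that it vanishes on $(-\infty,-1]$. By (11), $\theta$ is constant on $[b,\infty)$ and hence Lipschitz. It is nonpositive on $[1,\infty)$. For some constant $C$, we thus have

$$\theta(y)\le C(1-y)_+,\qquad\mathcal L\theta(y)\ge\gamma_b-\mathbf 1(y>b)-C\,\mathbf 1(y<0).$$

We apply (10) to $\tau_n=\min\{\tau,n\}$. Since $B_{\tau_n-1}\ge\sqrt{\tau_n-1}\ge\sqrt{\tau_n}-1$,

$$\tau_n\theta(Z_{\tau_n})\le C\sqrt{\tau_n}\,(1+|\zeta_{\tau_n}|)\le\eta\,\tau_n+\sum_{a\ge1}\big(C\sqrt a\,(1+|\zeta_a|)-\eta a\big)_+ .$$

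The last sum has finite expectation.

Let $O_a$ be the event that the oscillation of $B$ on $[a-1,a]$ is at least $\min\{\sqrt{a-1},\ b\sqrt{a-1}-c\sqrt a\}$. Since $b>c$, we have $\sum_a\Pr(O_a)<\infty$. On $\{\tau\ge a\}\setminus O_a$ and for $t\in(a-1,a]$, we have $Z_t\ge0$, and $Z_t>b$ implies $Z_a>c$. Consequently, on $\{\tau\ge a\}$,

$$\int_{a-1}^a\mathcal L\theta(Z_t)\,dt\ge\gamma_b-\mathbf 1(Z_a>c)-(C+1)\mathbf 1(O_a).$$

Substituting both estimates in (10) gives a constant $C'$, independent of $n$, with

$$\mathbb E\sum_{a\le\tau_n}\mathbf 1(Z_a>c)\ge(\gamma_b-\eta)\,\mathbb E\tau_n-C'.$$

Summing over the plans adopted before time $T$ yields $\bar P_T\ge\gamma_b-\eta-C'\,\mathbb EN_T/T$. Let $T\to\infty$, then $\eta\downarrow0$ and $b\downarrow c$, and use part 1. ∎

*Proof of Theorem 5.* Let $\kappa=\mu^4$, and fix integers $1\le a<b$ with $n=b-a$. We first bound the dependence between $x_a$ and $x_b$. The idea of spreading a shift over several steps is taken from privacy amplification by iteration [22].

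Let $x,x'$ be two values of $x_a$. For $0\le j\le n$, let $X^j$ solve (2) from $X_a^j=x'+\frac jn(x-x')$, all with the same disturbances. Add

$$d_j=X^j_{a+j}-X^{j-1}_{a+j}$$

to $w_{a+j-1}$, for $j=1,\dots,n$. Each $d_j$ depends only on earlier disturbances, and $\|d_j\|\le\mu\|x-x'\|/n$. With the shifted disturbances, the solution from $x'$ equals $X^j_{a+j}$ at step $a+j$. It therefore ends at $X^n_b$, the endpoint of the unshifted solution from $x$.

By Lemma 2, $\psi=\Pr(x_b\in\mathcal V\mid x_a)$ is $\mu/\sqrt n$-regular in $x_a$, for every set $\mathcal V$. Since $x_a$ is $\mu\sqrt a$-Lipschitz in $(w_0,\dots,w_{a-1})$, $\psi$ is $\lambda$-regular in these disturbances with $\lambda^2=\kappa a/(b-a)$.

Let $\Pr(x_a\in\mathcal A)=\bar\Phi(q)$ and $\Pr(x_b\in\mathcal V)=\bar\Phi(q')$. Rearrangement and Lemma 1 give

$$\Pr(x_a\in\mathcal A,\ x_b\in\mathcal V)\le\mathbb E\big(\mathbf 1(Z>q)\psi^*(Z)\big)\le\Pr(Z>q,\ Z'>q'),$$

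where $Z,Z'$ have correlation $\rho\ge0$ with $\rho^2=\lambda^2/(1+\lambda^2)\le\kappa a/b$. Integrating over level sets gives $\mathbb E(g(x_a)h(x_b))\le\mathbb E(g^*(Z)h^*(Z'))$ for bounded $g,h\ge0$. Theorem 2 and duality then imply, for $p>1$,

$$\|\mathbb E(g(x_a)\mid x_b)\|_p\le\|g(x_a)\|_r\quad\text{if }\ r-1\ge\kappa(p-1)a/b. \tag{13}$$

For a lifetime $\tau$, let $s_a=\Pr(\tau\ge a\mid x_a)$ and $A_p=\sum_a\|s_a\|_p$. These sums are finite, with $s_1=1$ and $A_1=\mathbb E\tau$. The Markov property gives $s_b\le\mathbb E(s_a\mid x_b)$.

For an integer $M\ge2$, pair each $b$ with $a=\lceil b/M\rceil$, so that each $a$ occurs $M$ times. If $b\le M$, then $\|s_b\|_p\le1=\|s_1\|_r$. Otherwise $a<b$ and $a/b\le2/M$. By (13),

$$A_p\le MA_r\quad\text{if }\ r-1\ge2\kappa(p-1)/M. \tag{14}$$

For $1\le r\le2$, Hölder's inequality gives

$$A_r\le A_1(A_2/A_1)^{2(1-1/r)}. \tag{15}$$

First take $p=2$, $r=5/4$ and $M=\lceil8\kappa\rceil\le9\kappa$. Then (14) and (15) yield $A_2/A_1\le(9\kappa)^{5/3}$.

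Next take $p=\ln(e/\epsilon)$, $r=1+\delta$ with $\delta=0.3/\ln(9\kappa)$, and $M=\lfloor2\kappa p/\delta\rfloor$. Now (15) gives $A_r\le eA_1$, and (14) gives $A_p\le\frac{20e}{3}\kappa\ln(9\kappa)\,p\,A_1$. Since $\epsilon^{-1/p}\le e$, Hölder's inequality shows

$$\sum_a\Pr(\tau\ge a,\ x_a\in\mathcal V_a)\le\epsilon^{1-1/p}A_p\le\tfrac{20e^2}{3}\,\kappa\ln(9\kappa)\,\epsilon\ln(e/\epsilon)\,\mathbb E\tau .$$

As $20e^2/3<50$, the claim follows from (4). ∎

*Proof of (12).* The case $k=1$ is immediate, so let $S=\sigma_k^2>1$. We use a standard first-passage argument for concave boundaries, cf. [23]. Let $b(t)=c\sqrt t$ and let $p_t$ be the density of $B_t$. For $1\le s<t$, define

$$Q(s,t)=2\bar\Phi\Big(\frac{b(t)-b(s)}{\sqrt{t-s}}\Big)+\int_s^tb'(v)\,p_{v-s}\big(b(v)-b(s)\big)\,dv .$$

Then $Q(s,s+)=1$, and concavity of $b$ gives

$$\partial_tQ=p_{t-s}\big(b(t)-b(s)\big)\Big(\frac{b(t)-b(s)}{t-s}-b'(t)\Big)\ge0 .$$

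Let $\vartheta=\inf\{t\ge1\mid B_t=b(t)\}$. By $Q\ge1$ and the strong Markov property,

$$\Pr(\vartheta<S)\le\mathbb E\big(Q(\vartheta,S)\mathbf 1(\vartheta<S)\big)\le2\Pr(\vartheta<S,\ B_S>b(S))+\int_1^Sb'(v)\,p_v(b(v))\,dv .$$

If $B$ exceeds $b$ somewhere on $[1,S]$ while $\vartheta\ge S$, then $B_S\ge b(S)$. Adding this event bounds $\Psi_k$ by $2\epsilon$ plus the integral, which equals $\frac12c\,\varphi(c)\ln S$. ∎
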